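# Multiple Causes: The Price of an Unknown Null Function

Claude

*Autonomous unpublished manuscript*

## Abstract

When several causes share an unobserved confounder, Wang and Blei (2019) identify intervention distributions through a *null function*. This is a function of some causes that is informative about the confounder but conditionally independent of the outcome. They state that it only has to exist, and need not be known. We determine what its existence is worth for a binary outcome. If the function is formed from continuous causes, existence generically does not narrow the bounds on the effect. If the causes are discrete and the confounder has $k$ values, existence generically identifies the effect, provided the function has $k+1$ levels. That is one more level than their assumption allows. Finally, we find the sample size at which this identification becomes usable. If the function's inputs have $M$ joint values and the other causes have $J$, the threshold is $n=(k+1)^{(2+o(1))M/J}$. Below it, honest confidence intervals are asymptotically as wide as the bounds without a null function. Above it, they shrink as if the function were known.

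## 1 Introduction

Proxy methods correct for an unobserved confounder with a variable that reflects the confounder but has no bearing of its own on the outcome. The hard part is naming that variable.

Suppose we want the effect of ozone on asthma. We also measure other pollutants. All the exposures depend on an unrecorded type of neighborhood, which affects asthma in other ways too. No pollutant can be declared harmless. Still, some feature of the pollutant mixture might carry information about the neighborhood and nothing further about asthma.

Wang and Blei (2019, 2021) turn this hope into an assumption. They split the causes into treatments $A_{\mathcal C}$, proxies $A_{\mathcal X}$, and a remainder $A_{\mathcal N}$. They assume that some function $f(A_{\mathcal N})$ is a null proxy, derive an identification formula, and use it to justify their algorithm, the deconfounder. They stress that the analyst does not have to know $f$.

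Their formula, however, involves $f$. Two models can produce the same observed distribution and have different null functions. How much does existence alone narrow the set of possible effects? Can the data reveal the function? How many observations would that take?

We first consider a continuous $A_{\mathcal N}$. Under one linear condition, a model can be perturbed by an arbitrarily small amount so that it acquires a null function, while its observed and intervention distributions stay fixed. The confounder may be continuous. It follows that the assumption generically has no identifying power.

We then consider discrete causes. Here the claim of Wang and Blei can be rescued by reversing one of their completeness conditions. But the rescue has a cost, and we compute its exact exponent.

**Contributions.** We give sharp bounds under an unknown null function of continuous causes (Theorem 1 and Corollary 2). We prove generic identification with an unknown null function of discrete causes, even when every cause affects the outcome (Theorem 3). We establish an all-or-nothing threshold for inference (Theorem 4).

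**Related work.** Identification with a known null proxy is due to Kuroki and Pearl (2014) and Miao et al. (2018). D'Amour (2019) and Ogburn et al. (2020) show that a factor model for the causes is not enough by itself. They do not study the null function assumption.

The closest positive results allow the *list* of valid variables to be unknown. Miao et al. (2023) require most confounded causes to be null. Yu et al. (2025) require a known minimum number of valid candidates and a strengthened completeness condition. Xie et al. (2024) select proxies in linear models with rank constraints, the kind of restriction we use in Section 3. We allow an arbitrary unknown function, so no single variable need be valid.

For instruments, Huang et al. (2026) note that an unknown transformation and the effect are generally not identified by the moment restriction alone. Gunsilius (2019) uses nonatomicity to show that instrument validity is untestable with a continuous treatment. Robins et al. (2003) emphasize the gap between generic identification and uniformly valid inference. We know of no earlier sharp bounds or sample-size threshold for an unknown null function.

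Our proofs borrow three ideas. We remove randomization as in Dvoretzky et al. (1951). We take a union of intervals over candidates as in Kang et al. (2022). And we adapt the second moment method for number partitioning (Karmarkar et al., 1986; Costello, 2009), whose planted version was studied by Kızıldağ (2023). In our problem the weights depend on the partition, and the partition must yield a valid causal model with a prescribed effect.

## 2 Null functions of continuous causes

Consider the graph in which an unobserved $U$ points to every cause and to an outcome $Y\in\{0,1\}$, and every cause points to $Y$. Fix the partition of the causes. We call $B=A_{\mathcal N}$ the *block* and $R=(A_{\mathcal C},A_{\mathcal X})$ the *context*.

Say that a variable $V$ *separates* $U$ if the only finite signed measure $\beta$ with $\int P(V\in\cdot\mid u)\,\beta(du)=0$ is $\beta=0$. For finite $U$, this is linear independence of the conditional laws.

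**Assumption 1.**

1. $U$, $B$ and $A_{\mathcal X}$ take values in compact metric spaces, and $A_{\mathcal C}$ takes finitely many values. The law $\pi$ of $U$ has full support.
2. The densities $p(b\mid u)$ and $p(r\mid u)=p(a_{\mathcal C}\mid u)\,p(a_{\mathcal X}\mid u)$ are jointly continuous and positive. The reference measures, written $db$ and so on, are probability measures of full support and are uniform on finite sets.
3. Each of $B$ and $A_{\mathcal X}$ separates $U$.

We treat this factor model as known. That can only strengthen the negative results.

What remains unknown is the *mechanism* $q(b,r,u)=P(Y=1\mid b,r,u)$, a measurable function into $[0,1]$. The data reveal its *table*
$$t[q](b,r)=\int q(b,r,u)\,p(b\mid u)\,p(r\mid u)\,\pi(du).$$
Define the averages
$$\bar q(r,u)=\int q(b,r,u)\,p(b\mid u)\,db,\qquad m[q](a_{\mathcal C},u)=\int \bar q(r,u)\,p(a_{\mathcal X}\mid u)\,da_{\mathcal X}.$$
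For a fixed treatment level, the target is
$$\theta(q)=P(Y=1\mid \mathrm{do}(a_{\mathcal C}))=\int m[q](a_{\mathcal C},u)\,\pi(du).$$

Without further assumptions, the identified set is the interval $\Theta(t)=\{\theta(q):t[q]=t\}$. It has positive length whenever $p(a_{\mathcal C}\mid u)$ varies with $u$ and $q$ is bounded away from 0 and 1. To see this, add $\gamma(u)/\{p(b\mid u)p(r\mid u)\}$ to $q$, with $\gamma$ small and $\int\gamma\,d\pi=0$. The table is unchanged, and $\theta$ moves by $\int\gamma(u)/p(a_{\mathcal C}\mid u)\,\pi(du)$.

Assumption 1 of Wang and Blei (2019) asks for a function $f$ with three properties. The last two must hold for each $a_{\mathcal C}$ and all square-integrable $g$.

- **(N1)** $f(B)\perp Y\mid U,R$. We then say that $f$ is *null* for $q$.
- **(N2)** If $\mathbb E[g(U)\mid a_{\mathcal C},f(B)]=0$, then $g(U)=0$.
- **(N3)** If $\mathbb E[g(f(B))\mid a_{\mathcal C},A_{\mathcal X}]=0$, then $g(f(B))=0$.

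They also need an integral equation to be solvable. Under (N1), a solution is supplied by a *bridge*, meaning a bounded $h$ with $m[q](a_{\mathcal C},u)=\int h(a_{\mathcal C},a_{\mathcal X})p(a_{\mathcal X}\mid u)\,da_{\mathcal X}$.

Suppose $f$ has countably many level sets $S_l$, and put $\kappa_l(u)=\int_{S_l}p(b\mid u)\,db$. Then (N1) says that $\int_{S_l}q\,p(b\mid u)\,db=\kappa_l\,\bar q$. It implies that $\rho=\bar q$ solves
$$\int_{S_l}t(b,r)\,db=\int\kappa_l(u)\,\rho(r,u)\,p(r\mid u)\,\pi(du)\quad\text{for all } l,r. \tag{1}$$

### 2.1 Causal identification

The direct effect of the block enters the table through the *residual*
$$e(b,r)=\int\{q(b,r,u)-\bar q(r,u)\}\,p(b\mid u)\,p(r\mid u)\,\pi(du).$$
Consider the following condition, for finite signed measures $\nu$ and $\beta$:
$$\int e(\cdot,r)\,\nu(dr)=\int p(\cdot\mid u)\,\beta(du)\quad\Longrightarrow\quad\beta=0. \tag{2}$$
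It says that no combination of direct effects across contexts exactly imitates a change in the law of the confounder.

**Theorem 1** (Null functions can be manufactured). *Suppose Assumption 1 holds and $db$ is nonatomic. Let $q$ be continuous with values in $(0,1)$.*

1. *If (2) holds, then for every $\epsilon>0$ there are a mechanism $q'$ and a function $f$ satisfying (N1)–(N3), with*
$$\|q'-q\|_\infty\le\epsilon,\qquad t[q']=t[q],\qquad m[q']=m[q].$$
2. *If $q$ has a null function that separates $U$, then (2) holds.*

*Proof sketch.* By duality, (2) provides functions of $B$ that probe each direction in $U$ and are nearly orthogonal to the residual. We encode them in disjoint sets, which become the levels of $f$. We absorb the remaining error in a change of $q$ that the data cannot see. Appendix B gives the proof.

Since $m[q]$ is preserved, so are the intervention distribution and any bridge.

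Call a table *nondegenerate* if $\int t(\cdot,r)\,\nu(dr)=\int p(\cdot\mid u)\,\beta(du)$ forces $\nu=0$. When $U$ and $R$ are finite, this is linear independence of finitely many functions of $b$.

**Corollary 2** (No identifying power). *In the setting of Theorem 1, suppose $t=t[q]$ is nondegenerate. Then every interior point of $\Theta(t)$ equals $\theta(q')$ for a mechanism $q'$ that has table $t$, has a bridge, and satisfies (N1)–(N3) for some $f$.*

*Nondegeneracy holds outside a meager set of continuous mechanisms, in the uniform norm. This remains true among mechanisms that depend on the block only through one given nonatomic cause.*

The proof is in Appendix C. The last sentence covers models in which all other causes in the block have no effect at all. Even there, asserting only that some null function exists generically gains nothing.

### 2.2 Causal estimation with the deconfounder

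Each $q'$ in Corollary 2 is a possible output of the deconfounder, with the true $U$ as its substitute confounder. It fits the data exactly, it has a null function, and its substitute confounder is complete in $A_{\mathcal X}$. So the algorithm can return any value in the interior of $\Theta(t)$.

The correctness proof of Wang and Blei uses the *same* $f$ for the true model and the fitted model. Corollary 2 shows that this requirement is essential.

## 3 Null functions of discrete causes

Now let $U$, $B$ and $R$ have $k\ge2$, $M$ and $J$ values. Write $\langle x,y\rangle=M^{-1}\sum_b x(b)y(b)$, with norm $\|\cdot\|$. Put $t_r=t(\cdot,r)$ and $p_u=p(\cdot\mid u)$. Note that $t(b,r)=MJ\,P(Y=1,B=b,R=r)$.

Let $K_f=(\kappa_l(u))$, with one row for each nonempty level of $f$. Condition (N2) says that its columns are independent. By Assumption 1.3, (N3) says that its rows are independent. Together they force $f$ to have exactly $k$ levels. Then (1) has a real solution for every table, so it imposes no equality constraint that could expose a wrong $f$.

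We therefore compare two classes of mechanisms.

- $\mathcal M_=$: some null function has rank $K_f=k$ and exactly $k$ levels. This is the assumption of Wang and Blei.
- $\mathcal M_>$: some null function has rank $K_f=k$ and more than $k$ levels. Such a function violates (N3).

Merging levels preserves (N1). Merging $l$ and $l'$ lowers the rank only if the column space of $K_f$ contains the difference of the two coordinate vectors. If this held for all pairs, the column space would be the whole space, since each column sums to one. So a function with more than $k$ levels always has a merge that preserves its rank. Hence $\mathcal M_>\subset\mathcal M_=$, and every mechanism in $\mathcal M_>$ has a null function of rank $k$ with exactly $k+1$ levels.

### 3.1 Causal identification

Call $f$ a *candidate* if it has $k+1$ levels and rank $K_f=k$. Up to sign, there is then one function $\psi_f$ of $f(b)$ with $\|\psi_f\|=1$ and $\langle\psi_f,p_u\rangle=0$ for all $u$. Equation (1) is solvable if and only if
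$$\langle\psi_f,t_r\rangle=0\quad\text{for all }r, \tag{3}$$
and its solution is unique.

A candidate has a *spare level* if $\psi_f$ takes $k+1$ distinct values. Equivalently, merging any two levels leaves an invertible matrix.

Every $f$ with $k+1$ levels has a spare level for almost every factor model. Indeed, each merged determinant is a polynomial in the conditional probabilities of the individual causes. It is not the zero polynomial, because it equals $\pm1$ when the $k$ laws of $B$ are point masses in distinct merged levels.

**Theorem 3** (Identification with a spare level). *Suppose Assumption 1 holds and $f$ has a spare level. The tables of the mechanisms for which $f$ is null form a convex set $\mathcal T_f$ with nonempty interior in $(\psi_f^\perp)^J$. For Lebesgue-almost every $t\in\mathcal T_f$:*

1. *All mechanisms in $\mathcal M_>$ with table $t$ have the same $\bar q$, and hence the same $\theta$.*
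2. *If $J\ge M-k-1$, then $\psi_f$ spans the left null space of the observed $M\times 2J$ matrix $P(B=b,(Y,R)=\cdot\,)$. Its level sets are those of $f$.*

*Proof.* The mechanisms for which $f$ is null form a convex set containing $q\equiv1/2$. By (3) and Lemma 5 in Appendix A, $\mathcal T_f$ contains a neighborhood of the table of that mechanism.

A mechanism in $\mathcal M_>$ with table $t$ has a null candidate $F$. If $\psi_F\ne\pm\psi_f$, then (3) confines $t$ to a proper subspace of $(\psi_f^\perp)^J$. There are finitely many candidates, so this happens only on a null set. If $\psi_F=\pm\psi_f$, then $F$ refines $f$. Both have $k+1$ levels, so their level sets agree, and (1) determines $\bar q$.

For part 2, the vectors $P(B=\cdot\,,R=r)$ span the same $k$-dimensional space as the $p_u$. Adding $J\ge M-k-1$ generic vectors $t_r$ fills out $\psi_f^\perp$. ∎

Theorem 3 repairs the deconfounder. Fit the factor model, then fit any outcome model in $\mathcal M_>$ that matches the data. Generically the answer is correct, and $f$ is never specified. It is enough that the factor model be identified up to relabeling; Allman et al. (2009) give conditions for this.

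### 3.2 Causal estimation

Theorem 3 says that each false candidate violates (3). It does not say by how much. We now fix $k$ and $J$ and let $M$ grow, as when the block is recorded more and more finely.

**Assumption 2.** For each $M$ there are a factor model satisfying Assumption 1, a function $f$ with a spare level, and a mechanism $q^0$ for which $f$ is null. For a constant $c>0$:

1. $p(b\mid u)$, $p(r\mid u)$ and $\pi(u)$ lie in $[c,1/c]$, and $q^0$ lies in $[c,1-c]$.
2. The entries and the $k$ singular values of $K_f$ are at least $c$. The $k+1$ values of $\psi_f$ are at least $c$ apart.

Thus the cells of the block have comparable probabilities, and the true null function is a strong proxy.

Identification is only generic, so we study a small random perturbation of $t^0=t[q^0]$, as in smoothed analysis (Spielman and Teng, 2004). Let
$$t_r=t^0_r+\sigma\,\Pi G_r,\qquad \sigma=1/\log M, \tag{4}$$
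where the $G_r$ are independent $N(0,I_M)$ vectors and $\Pi$ is the orthogonal projection onto $\psi_f^\perp$. With probability tending to one, $\|t-t^0\|_\infty\le 2/\sqrt{\log M}$. Lemma 5 then shows that $t$ is the table of a mechanism near $q^0$ for which $f$ is still null.

An interval $I_n$, computed from $n$ independent observations and the factor model, is *honest* over a class if it covers $\theta(q)$ with probability at least $1-\alpha$ for every $q$ in that class. Write $P_t$ for sampling under the table $t$, and $|\cdot|$ for the length of an interval.

**Theorem 4** (The sample-size threshold). *Suppose Assumption 2 holds. Fix $\alpha\in(0,1/2)$ and $\epsilon\in(0,1)$. There are a constant $C$ and intervals $I_n^*$, honest over $\mathcal M_>$ and constructed without knowledge of $f$ or $q^0$, such that the following hold with probability tending to one over (4).*

1. *For every $n$, every interval that is honest over $\mathcal M_=$ satisfies*
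$$P_t\big(|I_n|\ge|\Theta(t)|-\epsilon\big)\ge1-2\alpha.$$
2. *For every $n\le(k+1)^{(2-\epsilon)M/J}$, every interval that is honest over $\mathcal M_>$ satisfies*
$$P_t\big(|I_n|\ge|\Theta(t)|-\epsilon\big)\ge1-2\alpha-\epsilon.$$
3. *For every $n\ge(k+1)^{(2+\epsilon)M/J}$,*
$$P_t\big(|I_n^*|\le C/\sqrt n\big)\ge1-\epsilon.$$

*Proof sketch.* There are about $(k+1)^M$ candidates, and each faces the $J$ equations in (3). The best false candidate therefore misses by about $(k+1)^{-M/J}$. A union bound shows that none does much better. For the converse, we prescribe an effect and construct $(k+1)^{M-o(M)}$ candidates that all point to it. A second moment argument shows that one of them misses by that little. Appendix D gives the proof.

If $f$ is known, length $C/\sqrt n$ is available at every sample size, uniformly in $M$. So the entire threshold is the cost of not knowing $f$. This cost is a power of the number of candidates, and it is doubly exponential in the number of bits recorded about the block.

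For a sense of scale, take a binary confounder, treatment and proxy, and a block of three pollutants recorded in quintiles. Then $k=2$, $J=4$ and $M=125$, and the leading term $3^{2M/J}$ is about $10^{30}$.

The lower bound does not come from extremely weak proxies. The rival null functions in the proof have singular values of order at least $1/\log^3M$.

## 4 Discussion

The existence of a null function is much less useful than knowledge of one. For a continuous block, existence generically leaves the bounds unchanged. For a discrete block, one spare level generically restores identification, and a small block can be handled by linear algebra. The exponent $M/J$ shows how multiple causes help: each context adds an equation that a false candidate must satisfy, while each cell of the block multiplies the number of candidates.

Our results assume a binary outcome and bounded densities. The positive results assume that the block is known, and Theorem 4 takes the factor model as known and $J$ as fixed. The functions built in Theorem 1 are irregular. Our lower bounds therefore do not cover smooth null functions, or stronger assumptions such as a majority of null causes.

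## Appendix A. Tools

Throughout, $C$ and $c'$ are positive constants that may change from line to line. We use two standard facts.

**(F1)** On a nonatomic finite measure space, let $0\le\phi\le1$ be measurable and let $x_1,\dots,x_d$ be integrable. Then some set $S$ has $\int_Sx_i=\int\phi x_i$ for all $i$. This form of Lyapunov's theorem is in Dvoretzky et al. (1951).

**(F2)** Let $x$ lie in the closure of a subspace $V$ of a normed space, and let $L$ be a continuous linear map into $\mathbb R^d$. Then $x$ is a limit of points $v\in V$ with $Lv=Lx$. Indeed, $L(V)$ is closed, so it contains $Lx$. Any approximating sequence can be corrected by a linear right inverse of $L:V\to L(V)$.

**Lemma 5** (Repair). *Let $f$ have countably many level sets, each of positive measure. Let bounded functions $t$ and $\rho$ satisfy (1). For a mechanism $q$, put*
$$\Delta=\sup_{l,r,u}\Big|\rho(r,u)-\frac1{\kappa_l(u)}\int_{S_l}q(b,r,u)\,p(b\mid u)\,db\Big|.$$
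*Then there is a function $q'$ with $t[q']=t$, with $\int_{S_l}q'p(b\mid u)\,db=\kappa_l\rho$ for all $l$, and with*
$$\|q'-q\|_\infty\le C\big(\Delta+\|t-t[q]\|_\infty\big).$$
*The constant depends only on the upper and lower bounds of the densities. If $0\le q'\le1$, then $f$ is null for $q'$ and $\bar q'=\rho$.*

*Proof.* The function $\tilde q=q+(t-t[q])/\{p(b\mid u)p(r\mid u)\}$ has table $t$. Writing $|S_l|$ for the measure of $S_l$, put
$$d_l(r,u)=\frac1{|S_l|}\Big(\kappa_l(u)\rho(r,u)-\int_{S_l}\tilde q\,p(b\mid u)\,db\Big),\qquad q'=\tilde q+\frac{d_{f(b)}(r,u)}{p(b\mid u)}.$$
The level-set identities hold by construction. By (1), $\int d_l\,p(r\mid u)\,\pi(du)=0$, so $q'$ also has table $t$. Finally, $|d_l|\le(\Delta+\|\tilde q-q\|_\infty)\sup p(b\mid u)$. ∎

**Lemma 6** (Rescaling). *Let $p(b,r)$ be the density of the causes, and suppose $c'\le t\le p-c'$. For any mechanism $\tilde q$ with table $\tilde t$, there is a mechanism $q$ with table $t$ and $|q-\tilde q|\le|t-\tilde t|/c'$ pointwise. It is continuous if $\tilde q$ and $t$ are.*

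*Proof.* Where $\tilde t\ge t$, set $q=\tilde q\,t/\tilde t$. Elsewhere, set $1-q=(1-\tilde q)(p-t)/(p-\tilde t)$. ∎

## Appendix B. Proof of Theorem 1

For bounded measurable $g$, define
$$Kg(u)=\int g(b)\,p(b\mid u)\,db,\qquad Dg(r)=\int g(b)\,e(b,r)\,db,\qquad \bar Dg(a_{\mathcal C})=\int Dg\;da_{\mathcal X}.$$
Both $Kg$ and $Dg$ are continuous. Also $K1=1$ and $D1=0$.

We start with part 2. If $f$ is null, then $D1_{\{f\in S\}}=0$ for every measurable $S$. Integrating the identity in (2) over $\{f\in S\}$ gives $\int P(f\in S\mid u)\,\beta(du)=0$. Hence $\beta=0$.

For part 1, fix a small $\eta>0$. Constants in $O(\eta)$ depend only on $q$ and the factor model.

**Step 1: probes.** By (2), any pair of measures that annihilates all the pairs $(Kg,Dg)$ has first component zero. By Hahn–Banach, $(\gamma,0)$ is a uniform limit of such pairs for every continuous $\gamma$.

Choose an orthonormal basis $\gamma_0=1,\gamma_1,\dots$ of $L^2(\pi)$ consisting of continuous functions. The list may be finite. Put $\delta_l=\eta2^{-l}/\|\gamma_l\|_\infty\le\eta2^{-l}$. By (F2), for each $l\ge1$ there is a bounded $g_l$ with
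$$\|Kg_l-\gamma_l\|_\infty<\delta_l,\qquad\|Dg_l\|_\infty<\delta_l,\qquad\bar Dg_l=0. \tag{5}$$
Let $s_l=\eta/(1+\|g_l\|_\infty)$.

**Step 2: level sets.** Fix a sequence of finite Borel partitions of the range of $B$, with mesh tending to zero. There are disjoint sets $T_1,T_2,\dots$, of total measure at most $\eta$, each of which meets every cell of positive measure in positive measure.

To construct them, list all pairs consisting of such a cell and a label $l$. In the $i$th listed cell choose a set $W_i$, with $0<|W_1|\le\eta/2$ and $0<|W_{i+1}|\le|W_i|/3$. Delete from each $W_i$ all later sets, which removes at most half its measure. Let $T_l$ be the union of the remaining pieces labeled $l$.

Let $\mathcal E$ consist of the functions $1$, $p(\cdot\mid u)$, $e(\cdot,r)$ and $q(\cdot,r,u)p(\cdot\mid u)$, over all $r$ and $u$. This family is bounded and equicontinuous. We claim that, for each $l\ge1$, there are $S_l\subset T_l$ and $\alpha_l>0$ such that $\bar D1_{S_l}=0$ and
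$$\sup_{x\in\mathcal E}\Big|\frac1{\alpha_l}\int_{S_l}x\,db-\int(1+s_lg_l)\,x\,db\Big| \tag{6}$$
is as small as we wish.

Take a fine partition from the sequence. In each cell $Q$ of positive measure, spread the mass $\int_Q(1+s_lg_l)\,db$ uniformly over $Q\cap T_l$. The resulting density $w$ is bounded, and is at least $1-\eta$ almost everywhere on $T_l$. As the mesh shrinks, $\int wx\to\int(1+s_lg_l)x$ uniformly over $\mathcal E$. In particular, $\bar Dw\to0$.

Restrict $\bar D$ to bounded functions supported in $T_l$, and fix a linear right inverse $\Lambda$ on its finite-dimensional range. Replace $w$ by $w-\Lambda\bar Dw$. The correction tends to zero uniformly, so eventually $w\ge0$ almost everywhere and $\bar Dw=0$.

Put $\alpha_l=1/\|w\|_\infty$. By (F1), some $S_l\subset T_l$ has the same integrals as $\alpha_lw$ against the cell indicators and against the finitely many functions $\int e(\cdot,a_{\mathcal C},a_{\mathcal X})\,da_{\mathcal X}$. Equicontinuity now gives the claim.

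Make (6) at most $\eta$, and so small that $\tilde g_l=(\alpha_l^{-1}1_{S_l}-1)/s_l$ also satisfies (5). Let $S_0$ be the complement of the other level sets, let $\alpha_0=1$, and let $f=l$ on $S_l$. Then
$$\frac1{\alpha_l}\int_{S_l}x\,db=\int x\,db+O(\eta)\quad\text{uniformly in }l\ge0,\ x\in\mathcal E. \tag{7}$$

**Step 3: the mechanism.** Put $\tilde g_0=1$ and $\tilde\gamma_l=K\tilde g_l$. Define
$$\Gamma x=\sum_{l\ge1}\langle\tilde\gamma_l-\gamma_l,x\rangle_\pi\,\gamma_l .$$
By (5), $\|\Gamma x\|_\infty\le\eta\|x\|_{L^1(\pi)}$. So $I+\Gamma$ is invertible on the continuous functions and on $L^2(\pi)$. It satisfies $\langle\gamma_l,(I+\Gamma)x\rangle_\pi=\langle\tilde\gamma_l,x\rangle_\pi$ for all $l\ge0$. Set
$$v(r,\cdot)=(I+\Gamma)^{-1}\sum_{l\ge1}D\tilde g_l(r)\,\gamma_l,\qquad\rho=\bar q+\frac{v}{p(r\mid u)}.$$
Then $\|v\|_\infty=O(\eta)$, $\int v\,da_{\mathcal X}=0$, and $\langle\tilde\gamma_l,v(r,\cdot)\rangle_\pi=D\tilde g_l(r)$ for all $l\ge0$. With $t=t[q]$, it follows that
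$$\int\tilde g_l\,t(b,r)\,db=D\tilde g_l(r)+\int\tilde\gamma_l\,\bar q\,p(r\mid u)\,d\pi=\int\tilde\gamma_l\,\rho\,p(r\mid u)\,d\pi .$$
By linearity, (1) holds for $l\ge1$. By subtraction, it holds for $l=0$.

Equation (7) gives $\Delta=O(\eta)$ in Lemma 5. Since $q$ is bounded away from 0 and 1, for small $\eta$ the lemma yields a mechanism $q'$ within $\epsilon$ of $q$. It has table $t$, and $f$ is null for it. Moreover,
$$m[q']-m[q]=\frac{1}{p(a_{\mathcal C}\mid u)}\int v\,da_{\mathcal X}=0.$$

**Step 4: completeness.** Suppose $\mathbb E[g(U)\mid a_{\mathcal C},f(B)]=0$. Then $x=g\,p(a_{\mathcal C}\mid\cdot)$ is orthogonal to every $\kappa_l$, and hence to every $\tilde\gamma_l$. So $(I+\Gamma)x=0$ and $x=0$. This proves (N2).

Suppose $\mathbb E[g(f(B))\mid a_{\mathcal C},A_{\mathcal X}]=0$. Assumption 1.3 gives $\sum_lg(l)\kappa_l=0$. Since $\kappa_l=\alpha_l(1+s_l\tilde\gamma_l)$ for $l\ge1$, this can be written as $\sum_{l\ge0}y_l\tilde\gamma_l=0$, where $y_l=\{g(l)-g(0)\}\alpha_ls_l$ for $l\ge1$. The sequence $y$ is summable, because $\alpha_l$ is comparable to $P(f=l)$ by (7). Therefore
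$$\|y\|_{\ell^2}=\Big\|\sum_ly_l(\gamma_l-\tilde\gamma_l)\Big\|_{L^2(\pi)}\le\eta\|y\|_{\ell^\infty}.$$
So $y=0$. Thus $g$ is constant, and the constant is zero. This proves (N3). ∎

## Appendix C. Proof of Corollary 2

Take any mechanism with table $t$. Approximate it in $L^1$ by a continuous mechanism, and restore the table with Lemma 6. Then mix in a small amount of $q$ to keep the values in $(0,1)$. These steps change $\theta$ arbitrarily little. By convexity, each interior point of $\Theta(t)$ equals $\theta(q_1)$ for a continuous $q_1$ with table $t$ and values in $(0,1)$.

By Assumption 1.3 and Hahn–Banach, the functions $u\mapsto\int h(a_{\mathcal X})p(a_{\mathcal X}\mid u)\,da_{\mathcal X}$, with $h$ bounded, are dense in the continuous functions. By (F2), for each $a_{\mathcal C}$ there is an arbitrarily small continuous $\delta(a_{\mathcal C},\cdot)$ such that $m[q_1]+\delta$ has this form and
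$$\int\delta\,d\pi=\int\delta\,p(a_{\mathcal C}\mid u)\,d\pi=0.$$
Then $q_2=q_1+\delta/\{p(b\mid u)p(a_{\mathcal X}\mid u)\}$ has the same table and the same $\theta$, and it has a bridge.

The residual of $q_2$ differs from $t$ by a mixture of the functions $p(\cdot\mid u)$. So the identity in (2) gives $\nu=0$ by nondegeneracy, and then $\beta=0$ by Assumption 1.3. Applying Theorem 1 to $q_2$ proves the first claim.

For genericity, take a dense sequence $\varphi_i$ of continuous functions of $r$. Let $\mathcal D_{i,n}$ be the set of mechanisms for which $\int t(\cdot,r)\,d\nu=\int p(\cdot\mid u)\,d\beta$ for some $\nu,\beta$ of total variation at most $n$ with $\int\varphi_i\,d\nu=1$. These sets cover the degenerate mechanisms. They are closed, by weak-star compactness.

Fix $q$ and a small $s>0$. Add $s\,g(b)\varphi_i(r)/p(r\mid u)$ to $q$, where $g$ is continuous and $|g|\le1$. If the result lies in $\mathcal D_{i,n}$, then
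$$s\,g(b)\int p(b\mid u)\,d\pi=\int p(b\mid u)\,d\beta-\int t[q](b,r)\,d\nu .$$
This confines $g$ to a fixed equicontinuous family. Some $g$ lies outside that family, even among functions of a single nonatomic cause. So $\mathcal D_{i,n}$ has empty interior in both classes of mechanisms. ∎

## Appendix D. Proof of Theorem 4

Write $\ell=k+1$. Constants may depend on $k,J,c,\alpha,\epsilon$, but not on $M$ or $n$. "With high probability" means with probability tending to one as $M\to\infty$.

### D.1 The upper bound

Let $z_n=\{\log(2\ell J/\alpha)/(2n)\}^{1/2}$. Consider pairs $(F,q)$ in which $F$ is a candidate that is null for $q$. Accept a pair if all $\ell J$ probabilities $P_q(Y=1,F(B)=l,R=r)$ are within $z_n$ of their empirical values. Let $I_n^*$ be the convex hull of $\theta(q)$ over the accepted pairs. Hoeffding's inequality, applied to one true pair, shows that $I_n^*$ is honest over $\mathcal M_>$.

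Call a candidate *false* if its partition differs from that of $f$. A false $F$ has $F(b)=F(b')$ for two cells with $f(b)\ne f(b')$. Write $\psi_F=a\psi_f+\Pi\psi_F$. Comparing these two cells gives $c|a|\le\sqrt{2M}\,\|\Pi\psi_F\|$. Since $a^2+\|\Pi\psi_F\|^2=1$, we obtain $\|\Pi\psi_F\|\ge c'M^{-1/2}$.

Under (4), the $J$ variables $\langle\psi_F,t_r\rangle$ are therefore independent Gaussians with standard deviation at least $c'\sigma/M$. Put $\xi_+=\ell^{-(1+\epsilon/4)M/J}$. A union bound shows that
$$\max_r|\langle\psi_F,t_r\rangle|>\xi_+\quad\text{for every false }F, \tag{8}$$
except with probability at most $\ell^M(CM\xi_+/\sigma)^J\to0$.

Fix such a table. With $P_t$-probability at least $1-1/M$, all $MJ$ empirical frequencies of $\{Y=1,B=b,R=r\}$ are within $C\sqrt{\log M/n}$ of their means. Suppose this happens and $(F,q)$ is accepted. The table $t[q]$ satisfies (3) for $F$, and $\|\psi_F\|_\infty\le\sqrt M$. Hence $|\langle\psi_F,t_r\rangle|\le CM^2/\sqrt n$ for all $r$.

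For $n\ge\ell^{(2+\epsilon)M/J}$ and large $M$, this bound is below $\xi_+$. By (8), only the partition of $f$ survives. By (1) and Assumption 2, any two accepted mechanisms then have $\bar q$ within $Cz_n$ of each other. This proves part 3.

### D.2 The lower bounds

Put $\xi=\ell^{-(1-\epsilon/4)M/J}$.

**Proposition 7.** *Let $q^*$ be a nonrandom mechanism with table $t^0$, bounded away from 0 and 1 uniformly in $M$. With high probability there are $q'\in\mathcal M_=$ and $q''\in\mathcal M_>$, both within $o(1)$ of $q^*$ in the uniform norm, such that $t[q']=t$ and $\|t[q'']-t\|_\infty\le\xi$.*

We first deduce parts 1 and 2. Lemma 6 gives $|\Theta(t)|\le|\Theta(t^0)|+o(1)$ with high probability. Mix the mechanisms attaining the endpoints of $\Theta(t^0)$ with a small fixed amount of $q^0$. This gives two choices of $q^*$ whose effects differ by at least $|\Theta(t^0)|-\epsilon/2$.

An interval honest over $\mathcal M_=$ covers both resulting values $\theta(q')$ with $P_t$-probability at least $1-2\alpha$. This is part 1.

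For part 2, the chi-square divergence of one observation under $t[q'']$ from one under $t$ is at most $C\xi^2$. Since $n\xi^2\le\ell^{-\epsilon M/(2J)}\to0$, the two sample laws are $o(1)$ apart in total variation. An interval honest over $\mathcal M_>$ thus covers both values $\theta(q'')$ with $P_t$-probability at least $1-2\alpha-o(1)$.

*Proof of Proposition 7.*

**Step 1: split the noise.** Let $\tau=\sigma^5$ and $\sigma'=(\sigma^2-\tau^2)^{1/2}$. Realize (4) as
$$t^1_r=t^0_r+\sigma'\Pi G_r',\qquad t_r=t^1_r+\tau\Pi G_r'',$$
with independent standard Gaussian vectors. With high probability, all entries of $\Pi G'_r$ and $\Pi G''_r$ are at most $2\sqrt{\log M}$ in absolute value.

The mechanism $q^1=q^*+(t^1-t^0)/\{p(b\mid u)p(r\mid u)\}$ then has table $t^1$ and equals $q^*+o(1)$. Let $e_r$ be the columns of its residual. They are bounded, they satisfy $\langle1,e_r\rangle=0$, and $t_r^1-e_r$ lies in the span of the $p_u$.

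With high probability, the Gram matrix of the $k+J$ vectors $p_u,e_r$ has smallest eigenvalue at least $c'\sigma^2$. To see this, let $\Pi'$ project onto the orthogonal complement of $\psi_f$, the $p_u$ and the $t_r^0$. Then $\Pi'e_r=\sigma'\Pi'G_r'$. The codimension is bounded, so the Gram matrix of the $\Pi'G_r'$ tends to the identity in probability. Also $\|\sum_ux_up_u\|\ge|K_fx|\ge c|x|$, where $|\cdot|$ is the Euclidean norm. Thus
$$\Big\|\sum_ux_up_u+\sum_ry_re_r\Big\|\ge\max\{\sigma|y|/2,\ c|x|-C|y|\}\ge c'\sigma(|x|+|y|).$$
Condition on any $G'$ with these properties. The estimates below are uniform in this choice.

**Step 2: construct many candidates.** Fix $\chi\in\mathbb R^\ell$ with distinct entries, mean zero and mean square one. Fix an $\ell\times k$ matrix $H$ whose last column is zero and whose other columns form an orthonormal basis of $\{\mathbf 1,\chi\}^\perp$.

Let $g_l$ be the vector in the span of the $p_u$ and $e_r$ that solves
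$$\langle g_l,p_u\rangle=H_{lu},\qquad\langle g_l,e_r\rangle=0.$$
Step 1 gives $\|g_l\|_\infty\le C\sigma^{-2}$, and linearity gives $\sum_lg_l=0$. So
$$\phi_l=1/\ell+\sigma^3g_l=1/\ell+O(\sigma)$$
defines a probability vector at each $b$, with $\langle\phi_l,e_r\rangle=0$. The matrix
$$K^*=(\langle\phi_l,p_u\rangle)=\ell^{-1}\mathbf 1\mathbf 1^\top+\sigma^3H$$
has column space $\chi^\perp$ and smallest singular value at least $c'\sigma^3$.

Draw labels $F(b)$ independently, with probabilities $\phi_l(b)$. Let $\mathcal G$ be the set of labelings for which
$$|\langle1_{\{F=l\}}-\phi_l,\,x\rangle|\le\tau M^{-1/2} \tag{9}$$
for every $l$ and every $x$ among $1$, $\psi_f$, $p_u$, $e_r$ and $q^1(\cdot,r,u)p_u$. This is a fixed number $d$ of constraints.

We claim that $P(\mathcal G)\ge c'\tau^d$. Multiply the inner products in (9) by $M^{1/2}$ to obtain a vector $W\in\mathbb R^d$. It is $M^{-1/2}$ times a sum of $M$ independent, bounded, centered vectors. Take a smooth $\Phi$ with values in $[0,1]$ that equals one on the ball of radius $\tau/2$, vanishes outside the ball of radius $\tau$, and has third derivatives $O(\tau^{-3})$.

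Replace the summands one at a time by Gaussians with the same covariance. By Taylor's theorem, $\mathbb E\Phi(W)$ changes by $O(\tau^{-3}M^{-1/2})=o(\tau^d)$ in total. A centered Gaussian with bounded covariance gives the smaller ball probability at least $c'\tau^d$. This proves the claim.

Let $\lambda$ be the law of $F$ conditioned on $\mathcal G$. Then
$$\max_F\lambda(F)\le C\tau^{-d}(1/\ell+C\sigma)^M=\ell^{-M+o(M)}. \tag{10}$$

Every $F\in\mathcal G$ has $K_F=K^*+O(M^{-1/2})$. It is therefore a candidate, with smallest singular value at least $c'\sigma^3$. Its left null direction tends to that of $\chi$, and its levels have measure $1/\ell+o(1)$. Choosing signs, we obtain uniformly on $\mathcal G$
$$\|\psi_F-\chi\circ F\|_\infty=o(1),\qquad\langle\psi_F,\psi_f\rangle=o(1),\qquad\langle\psi_F,t_r^1\rangle=\langle\psi_F,e_r\rangle=O(\tau M^{-1/2}). \tag{11}$$
The last two estimates use (9), together with $\sum_l\chi_l\phi_l=O(\sigma)$ and $\langle\phi_l,e_r\rangle=0$.

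**Step 3: find a candidate that nearly satisfies (3).** For $F\in\mathcal G$, define vectors in $\mathbb R^J$ by
$$Z_F=M^{1/2}\big(\langle\psi_F,\Pi G_r''\rangle\big)_r,\qquad x_F=-M^{1/2}\tau^{-1}\big(\langle\psi_F,t_r^1\rangle\big)_r .$$
By (11), $x_F$ is bounded. The coordinates of $Z_F$ are independent centered Gaussians with variance $1-o(1)$. Matching coordinates of $Z_F$ and $Z_{F'}$ have covariance $\omega+o(1)$, where $\omega=\langle\chi\circ F,\chi\circ F'\rangle$. Different coordinates are independent.

Let $E_F$ be the event $\|Z_F-x_F\|_\infty\le\xi$. It has probability at least $c'\xi^J$. Put
$$N=\sum_F\lambda(F)\frac{1_{E_F}}{P(E_F)},\qquad Q(F,F')=\frac{P(E_F\cap E_{F'})}{P(E_F)P(E_{F'})}.$$
Then $\mathbb EN=1$, and $\mathbb EN^2$ is the mean of $Q$ under $\lambda\otimes\lambda$. Fix a small $\zeta>0$ and split the pairs into two groups.

*Pairs with $|\omega|\le1-\zeta$.* The Gaussian density formula bounds $Q$ by a constant depending on $\zeta$. It also gives $Q\to1$, uniformly, as $\omega\to0$ and $M\to\infty$. Before conditioning on $\mathcal G$, the overlap $\omega$ has mean $O(\sigma^2)$ and variance $O(1/M)$. Conditioning multiplies probabilities by at most $C\tau^{-2d}=o(M)$. By Chebyshev's inequality, $\omega\to0$ in $\lambda\otimes\lambda$ probability. These pairs contribute at most $1+o(1)$.

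*Pairs with $|\omega|>1-\zeta$.* For one choice of sign, $\|\chi\circ F\pm\chi\circ F'\|^2\le3\zeta$. The entries of $\chi$ are distinct. So $F$ and the sign determine $F'$ outside a set of at most $C\zeta M$ cells. If $\zeta$ is small enough, each $F$ has at most $\ell^{\epsilon M/8}$ such partners for large $M$. Also $Q\le1/P(E_F)\le C\xi^{-J}$. By (10), these pairs contribute at most
$$\ell^{\epsilon M/8}\cdot\ell^{-M+o(M)}\cdot\ell^{(1-\epsilon/4)M}\to0.$$

Thus $\operatorname{Var}N\to0$. With high probability $N>0$, so some $F\in\mathcal G$ has $|\langle\psi_F,t_r\rangle|\le\tau M^{-1/2}\xi$ for every $r$.

**Step 4: build the mechanisms.** For this $F$, put $t_r''=t_r-\langle\psi_F,t_r\rangle\psi_F$. For large $M$,
$$\|t''-t\|_\infty\le\xi,\qquad\|t''-t^1\|_\infty=O(\tau\sqrt{\log M})=o(\sigma^3).$$
The table $t''$ satisfies (3) for $F$, so (1) has a solution $\rho$.

The pair $(t^1,\bar q^1)$ satisfies (1) up to the errors $\langle1_{\{F=l\}},e_r\rangle=O(M^{-1/2})$. The singular values of $K_F$ are at least $c'\sigma^3$, so $\rho=\bar q^1+o(1)$. By (9) and $\phi_l=1/\ell+O(\sigma)$, we also have
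$$\frac{\langle1_{\{F=l\}},\,q^1(\cdot,r,u)p_u\rangle}{\langle1_{\{F=l\}},\,p_u\rangle}=\bar q^1(r,u)+o(1).$$
Lemma 5 now gives $q''=q^*+o(1)$ with table $t''$. It takes values in $[0,1]$, and $F$ is null for it. Hence $q''\in\mathcal M_>$.

To obtain $q'$, merge levels 1 and 2 of $F$. The kernel of the merging map is spanned by $(1,-1,0,\dots,0)$, which is not in $\chi^\perp$. So the map is bounded below on the column space of $K^*$. The merged $k\times k$ matrix is therefore invertible, with singular values at least $c'\sigma^3$. Equation (1) is now solvable for $t$ itself. The same estimates and Lemma 5 give $q'\in\mathcal M_=$ with table $t$ and $q'=q^*+o(1)$. ∎
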